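# Minimax limits for estimating upward mobility when incomes are affiliated across generations

Claude

*Autonomous unpublished manuscript*

Upward mobility, as defined by Bhattacharya and Mazumder (2011), is the probability that a child from a given bottom fraction of families exceeds the parents' income rank by more than $\tau$. We determine how accurately it can be estimated from $n$ independent families when incomes are affiliated, that is, have continuous margins and a totally positive copula density. No smoothness or tail conditions are imposed. For all $n$ and $0<\tau\le1/2$, the minimax mean absolute error is of order $\min\{1,(n\tau\log(1/\tau))^{-1/2}\}$. The usual rank estimator has worst-case error of order $\min\{1,(n\tau)^{-1/2}\}$, so it is rate optimal for fixed $\tau$ but not uniformly in $\tau$. We construct an estimator that attains the minimax rate and remains uniformly consistent at some thresholds smaller than one sample rank. Uniform consistency is impossible at $\tau=0$. It is also impossible at every $\tau\in(0,1/2)$ if affiliation is weakened to stochastic monotonicity.

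KEYWORDS. Intergenerational mobility, upward mobility, affiliation, minimax lower bound, nonsmooth functional.

JEL CLASSIFICATION. C13, C14, D31.

## 1. INTRODUCTION

Comparisons of economic opportunity across groups often rest on the share of children who overtake their parents in the income ranking. Bhattacharya and Mazumder (2011), henceforth BM, introduced this measure and used it to study the black–white mobility gap. Their definition includes a threshold $\tau$ that a gain in rank must exceed. The threshold matters in their data: the racial gap is much smaller at $\tau=0$ than at $\tau=0.1$.

Population ranks are not observed, so BM replace them with sample ranks. Their theory gives root-$n$ asymptotic normality for a fixed distribution and a fixed $\tau>0$, under differentiability and tail conditions on the joint density. It does not say how small a gain a sample of a given size can resolve, or whether comparing sample ranks is the best use of the data.

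We answer both questions under a single shape restriction, affiliation of parent and child income. Our main result is a lower bound for all estimators, together with an estimator that matches it. For every $n$ and $0<\tau\le1/2$, the best worst-case error is of order

$$\min\Big\{1,\frac1{\sqrt{n\tau\log(1/\tau)}}\Big\}.$$

The worst-case error of the BM estimator has the same form without the logarithm. The minimax rate also applies to the gap between two groups, provided that pooled incomes are affiliated and neither group is negligible.

Two conclusions follow. For fixed $\tau>0$, affiliation alone makes the BM estimator uniformly root-$n$ consistent, although the copula density may be unbounded and discontinuous. For small $\tau$, a better estimator multiplies the effective sample size by a factor of order $\log(1/\tau)$, and no estimator can do more. In particular, the resolution limit for rank gains is $1/(n\log n)$, which is finer than the spacing $1/n$ of the sample ranks.

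Section 2 discusses earlier work, Section 3 defines the parameters and the model, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendixes.

## 2. RELATED LITERATURE

Existing theory for rank-based mobility measures mainly concerns limit distributions. Chetverikov and Wilhelm (2023) treat rank–rank regressions. Segers (2012) and Radulović, Wegkamp, and Zhao (2017) give general results for empirical copulas. The closest successor to BM is Lai, Shih, and Chen (2025), who estimate upward mobility at a single parental rank. They assume either a copula with Lipschitz third derivatives or a correctly specified distribution regression. Hütter, Mao, Rigollet, and Robeva (2020) obtain rates for estimating a totally positive distribution itself. We know of no earlier minimax analysis of the BM measure.

Logarithmic gains over plug-in estimators are known for other nonsmooth functionals. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) estimate an approximation of the functional without bias, and they prove lower bounds from two nearly indistinguishable priors. We use both ideas. Our handling of Poisson samples and approximately normalized priors follows Wu and Yang (2016). Complex-analytic lower bounds for Poisson mixtures appear in Polyanskiy and Wu (2019).

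The nearest result mathematically concerns the $L_1$ distance between distributions on $k$ points. Its minimax error is $\sqrt{k/(n\log n)}$ when $n\gtrsim k/\log k$ and $\log n\lesssim\log k$ (Valiant and Valiant (2011), Jiao, Han, and Weissman (2018)). The latter paper also works with square roots of probabilities. Our lower bound embeds a similar problem, with $k$ of order $1/\tau$, and uses explicit priors that cover all $n$. The upper bound needs a different argument, because a general affiliated distribution has no given cells with independent counts. Inequalities derived from affiliation take their place.

## 3. PARAMETERS OF INTEREST

### 3.1 Upward mobility

Let $Y_0$ and $Y_1$ be parent and child income, on any increasing scale, with continuous distribution functions $F_0$ and $F_1$. Put $U=F_0(Y_0)$, $V=F_1(Y_1)$, and $\Delta=V-U$. Fix $s\in(0,1]$. Upward mobility, which BM write as $v(\tau,s)$, is

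$$M(\tau,s)=\Pr(\Delta>\tau\mid U\le s).$$

We also use the transition probability $\theta(u)=\Pr(V>u\mid U\le u)$.

The data are $n$ independent copies of $(Y_0,Y_1)$. Let $R_{0i},R_{1i}\in\{1,\dots,n\}$ be the sample ranks. Up to the convention used for ranks, the BM estimator is

$$\hat M=\frac1{ns}\sum_{i=1}^n1\{R_{1i}-R_{0i}>n\tau,\ R_{0i}\le ns\}.$$

### 3.2 Affiliation

CONDITION TP. *The law $\mu$ of $Z=(U,V)$ has a density $f$ such that*

$$f(u,v)f(u',v')\ge f(u,v')f(u',v)\qquad\text{whenever }u<u',\ v<v'.$$

This property is known as total positivity of order two, likelihood ratio dependence, or affiliation (Lehmann (1966), Karlin (1968), Milgrom and Weber (1982)). It holds in the usual elasticity model $\log Y_1=a+b\log Y_0+\varepsilon$ whenever $b\ge0$ and $\varepsilon$ is independent of $Y_0$ with a log-concave density.

Let $\mathcal A$ be the class of income distributions with continuous margins that satisfy Condition TP. The minimax risk is

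$$\mathcal R_n(\tau,s)=\inf_T\sup_{P\in\mathcal A}E_P|T-M(\tau,s)|.$$

The infimum is over all estimators, including those that use income levels.

Throughout, $L=\log(1/\tau)$. The letters $c$ and $C$ denote positive constants that depend at most on $s$, and $a\asymp b$ means $cb\le a\le Cb$.

### 3.3 Rank gains as net overtaking

For $z=(u,v)$, define

$$Q_+(z)=(u,1)\times(0,v),\qquad Q_-(z)=(0,u)\times(v,1).$$

A family at $z$ overtakes the families in $Q_+(z)$ and is overtaken by those in $Q_-(z)$. Let $p_\pm(z)=\mu(Q_\pm(z))$ and $m=p_++p_-$. Since the margins are uniform,

$$p_+(z)-p_-(z)=v-u.$$

A family's sample rank gain is likewise the difference of two counts, and $m(z)$ governs its variance. Lemma 1 shows that affiliation implies $fm\le1$. Families therefore cannot be concentrated where their rank gains are measured with much noise.

## 4. ESTIMATION AND MINIMAX THEORY

### 4.1 The minimax rate

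PROPOSITION 1. *For all $n\ge1$ and $0<\tau\le1/2$,*

$$\mathcal R_n(\tau,s)\asymp\min\Big\{1,\frac1{\sqrt{n\tau\log(1/\tau)}}\Big\}.$$

The upper bound is proved in Appendix B and the lower bound in Appendix C.

The hard cases are societies with about $1/\tau$ strata and no movement between strata. Gains above $\tau$ occur in a stratum only once its population share passes $2\tau$. Mobility is then a sum of many kinked functions of unknown shares.

### 4.2 The sample analog

PROPOSITION 2. (i) *For every $P\in\mathcal A$, $n\ge1$, and $\tau\ge0$,*

$$E|\hat M-M|\le\frac3{\sqrt{ns}}+\frac1s\int_0^s\min\Big\{1,\frac8{\sqrt{n\max\{\tau,u\theta(u)\}}}\Big\}du.$$

(ii) *For all $n\ge1$ and $0<\tau\le1/2$,*

$$\sup_{P\in\mathcal A}E|\hat M-M|\asymp\min\{1,(n\tau)^{-1/2}\}.$$

See Appendixes B and D for the proofs.

Along a sequence $\tau_n\in(0,1/2]$, the BM estimator is thus uniformly consistent over $\mathcal A$ if and only if $n\tau_n\to\infty$. By Proposition 1, some estimator is uniformly consistent if and only if $\tau_nn\log n\to\infty$.

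### 4.3 A rate-optimal estimator

Let $\kappa$ be the probability density on $\mathbb R$ proportional to $\{\sin(x/6)/(x/6)\}^6$, a Jackson-type kernel. Put $\lambda=n/4$ and $\beta=\sqrt{\lambda L}/8$. For $y=(y_+,y_-)\in\mathbb R^2$, let $I(y)=1\{y_+^2-y_-^2>\tau\}$, so that $I(\sqrt{p_+},\sqrt{p_-})$ indicates a gain above $\tau$. Smooth this indicator by setting

$$\Psi(x)=\int_{\mathbb R^2}I(y)\,\beta^2\kappa(\beta(x_+-y_+))\,\kappa(\beta(x_--y_-))\,dy.$$

The function $\Psi$ is entire and even in each argument. Hence $\Psi(x)=\Phi(x_+^2,x_-^2)$ for an entire function $\Phi(p)=\sum_{j,k\ge0}\phi_{jk}p_+^jp_-^k$. Writing $(a)_j=a(a-1)\cdots(a-j+1)$, define

$$g(a,b)=\sum_{j\le a,\ k\le b}\phi_{jk}\lambda^{-j-k}(a)_j(b)_k.$$

Let $n_1=\lceil n/2\rceil$, and draw $N\sim\text{Poisson}(\lambda)$ independently of the data. If $N>n-n_1$, report zero. Otherwise use families $n_1+1,\dots,n_1+N$ as a reference sample.

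For $i\le n_1$, let $N_{+i}$ and $N_{-i}$ count the reference families that family $i$ overtakes and is overtaken by. Let $R'_{0i}$ be its parental rank among the first $n_1$ families. The estimator is

$$\tilde M=\frac1{n_1s}\sum_{i\le n_1}1\{R'_{0i}\le n_1s\}\,g(N_{+i},N_{-i}),\tag{1}$$

truncated to $[0,1]$. It uses only the orderings of incomes, and it attains the rate in Proposition 1. Averaging over $N$ removes the randomization without raising the risk.

### 4.4 Group differences

Suppose that a group indicator $X\in\{0,1\}$ is also observed. As in BM, ranks refer to the pooled population. The mobility gap is

$$\Pr(\Delta>\tau\mid U\le s,X=1)-\Pr(\Delta>\tau\mid U\le s,X=0).$$

PROPOSITION 3. *Consider all laws whose pooled income distribution is in $\mathcal A$ and for which $\Pr(X=x\mid U\le s)\ge1/20$ for $x=0,1$. For all $n\ge1$ and $0<\tau\le1/2$, the minimax mean absolute error for the gap has the order given in Proposition 1.*

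See Appendix D for the proof. Affiliation within each group is not required.

### 4.5 Where uniform estimation fails

A common weaker restriction is stochastic monotonicity, under which $\Pr(V>v\mid U=u)$ is nondecreasing in $u$. Lee, Linton, and Whang (2009) test it on intergenerational data.

PROPOSITION 4. (i) *For every $n$, $\mathcal R_n(0,s)\ge1/2-1/e$.*

(ii) *Fix $\tau\in(0,1/2)$. Over all stochastically monotone laws with continuous margins, the minimax risk for $M(\tau,s)$ is bounded below by a positive number that does not depend on $n$.*

See Appendix D for the proof. It also shows that the lower bounds in Propositions 1, 2, and 4 persist if only positive, real-analytic joint densities are allowed. Smoothness without quantitative bounds therefore does not help.

## 5. CONCLUDING THOUGHTS

Over affiliated distributions and thresholds in $(0,1/2]$, the worst-case error of the BM estimator can be reduced by a factor of order at most $\sqrt{\log(1/\tau)}$. This factor is attained whenever $n\tau\ge1$. We have not optimized constants, and we do not claim that (1) is preferable at conventional thresholds such as $0.1$.

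The lower bounds are worst-case statements and do not contradict limit theory at a fixed distribution. For small $\tau$, they come from societies with very little mobility, which can be excluded by a condition on transition probabilities. If $P\in\mathcal A$ and $\theta(u)\ge\gamma>0$ for $0<u\le s$, Proposition 2(i) bounds the error by $19/\sqrt{n\gamma s}$ for every $\tau\ge0$. This covers the baseline case $\tau=0$. The corresponding minimax problem with continuous covariates remains open.

## APPENDIXES WITH PROOFS

## APPENDIX A

*Consequences of affiliation*

LEMMA 1. *Assume Condition TP.*

(a) *For all $z$, $m(z)\ge\max\{|v-u|,u\theta(u)\}$. For almost all $z$, $f(z)m(z)\le1$.*

(b) *Suppose $m(z),m(z')\le\ell$ and $u'-u\ge4\ell>0$. Then $Q_+(z)\cup Q_+(z')$ and $Q_-(z)\cup Q_-(z')$ are disjoint, and*

$$o_\pm:=\mu(Q_\pm(z)\cap Q_\pm(z'))\le\frac{2\ell}{u'-u}\sqrt{p_\pm(z)p_\pm(z')}.$$

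PROOF. (a) Clearly $m\ge|p_+-p_-|=|v-u|$. Also $p_+(u,u)=p_-(u,u)=u\theta(u)$, while $p_+$ increases and $p_-$ decreases in $v$. This proves the first claim.

Put $a=\int_0^vf(u,t)\,dt$ and $b=\int_u^1f(t,v)\,dt$. For $(u',v')\in Q_+(z)\cup Q_-(z)$, Condition TP gives $f(u,v)f(u',v')\le f(u,v')f(u',v)$. Integrating over each quadrant gives $fp_+\le ab$ and $fp_-\le(1-a)(1-b)$ almost everywhere. These bounds sum to at most one.

(b) Let $B=(u,u')\times(v,v')$, taken to be empty if $v\ge v'$. Up to a null set, the strip $(u,u')\times(0,1)$ is covered by $B$, $Q_+(z)$, and $Q_-(z')$. Hence

$$\mu(B)\ge u'-u-2\ell\ge(u'-u)/2.$$

In particular $v<v'$, which gives the disjointness. Integrating Condition TP over rectangles yields

$$o_-\,\mu(B)\le\mu\big((0,u)\times(v,v')\big)\,\mu\big((u,u')\times(v',1)\big)\le p_-(z)p_-(z'),$$

$$o_+\,\mu(B)\le\mu\big((u,u')\times(0,v)\big)\,\mu\big((u',1)\times(v,v')\big)\le p_+(z)p_+(z').$$

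Finally, $\sqrt{p_\pm(z)p_\pm(z')}\le\ell$. ∎

We repeatedly use the identity

$$\int_{\mathbb R}\min\{a,b/x^2\}\,dx=4\sqrt{ab}.\tag{2}$$

For $\tau>0$, let $r(z)=(\sqrt{p_+(z)},\sqrt{p_-(z)})$. Let $d(z)$ be the Euclidean distance from $r(z)$ to the hyperbola $\{y_+^2-y_-^2=\tau\}$, and put $\psi(z)=(1+\beta d(z))^{-2}$.

LEMMA 2. *Assume Condition TP. For every $\ell>0$, almost surely,*

$$E[\psi(Z)1\{m(Z)\ge\ell\}\mid U]\le\frac{12}{\beta\sqrt\ell},\qquad E[\psi(Z)\mid U]\le\frac{24}{\beta\sqrt\tau}.$$

PROOF. If $d\le\eta$, then $|v-u-\tau|\le2\eta\sqrt m+\eta^2$. If also $m\ge\ell\ge\eta^2$, the right side is at most $3\eta\sqrt m$. Lemma 1(a) then gives

$$f\le\frac1m\le\min\Big\{\frac1\ell,\frac{9\eta^2}{(v-u-\tau)^2}\Big\}.$$

Integrating over $v$ and using (2),

$$\Pr(d\le\eta,\ m\ge\ell\mid U)\le12\eta/\sqrt\ell.$$

This bound is trivial when $\eta^2>\ell$.

Every point of the hyperbola has norm at least $\sqrt\tau$, so $d\le\eta\le\sqrt\tau/2$ implies $m\ge\tau/4$. It follows that $\Pr(d\le\eta\mid U)\le24\eta/\sqrt\tau$ for all $\eta>0$. Integrate the two bounds against $2\beta(1+\beta\eta)^{-3}d\eta$ to finish. ∎

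## APPENDIX B

*Proof of Proposition 2(i)*

We may assume $ns\ge1$. The sets $\{i:R_{0i}\le ns\}$ and $\{i:U_i\le s\}$ are nested. Their symmetric difference therefore has expected size

$$E\big|\lfloor ns\rfloor-\text{Bin}(n,s)\big|\le1+\sqrt{ns}.\tag{3}$$

The infeasible estimator $(ns)^{-1}\sum_i1\{\Delta_i>\tau,U_i\le s\}$ is unbiased, with standard deviation at most $(ns)^{-1/2}$. Together these two errors contribute at most $3/\sqrt{ns}$.

It remains to bound the probability that $1\{R_{1i}-R_{0i}>n\tau\}\ne1\{\Delta_i>\tau\}$. Given $Z_i=z$, the difference $D=R_{1i}-R_{0i}$ is a sum of $n-1$ independent variables. Each equals $\pm1$ with probability $p_\pm(z)$ and is zero otherwise. Hence $E(D/n-(v-u))^2\le m/n$.

By Chebyshev's inequality and $fm\le1$, the probability of disagreement given $U_i=u$ is at most

$$\int_0^1\min\Big\{\frac1{m(u,v)},\frac1{n(v-u-\tau)^2}\Big\}dv.$$

Using $m\ge u\theta(u)$ and (2), this is at most $4/\sqrt{nu\theta(u)}$.

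Alternatively, split the integral at $v-u=\tau/2$ and use $m\ge|v-u|$ on the upper part. This gives $4\sqrt{2/(n\tau)}+2/(n\tau)$, which is at most $8/\sqrt{n\tau}$ if $n\tau\ge1$. If $n\tau<1$, the bound $8/\sqrt{n\tau}$ on the probability is trivial. Integrating over $u\le s$ completes the proof. ∎

*Proof of the upper bound in Proposition 1*

The Fourier transform $\hat\kappa$ is a multiple of the sixfold convolution of the indicator of $[-1/6,1/6]$. It is nonnegative and vanishes outside $[-1,1]$.

For complex $\zeta$, we have $|\kappa(\zeta)|\le Ce^{|\mathrm{Im}\,\zeta|}(1+|\zeta|)^{-6}$. Since $1+|x|\le(1+|x+\zeta|)(1+|\zeta|)$,

$$|\kappa(x+\zeta)|\le Ce^{2|\zeta|}(1+|x|)^{-6},\qquad x\in\mathbb R,\ \zeta\in\mathbb C.\tag{4}$$

This shows that $\Psi$ is entire. By Cauchy's theorem, it also gives $\int\kappa(x+\zeta)\,dx=1$.

*Step 1: Approximation.* For $r=r(z)$ and $h\in\mathbb C^2$,

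$$\Psi(r+h)-I(r)=\int\{I(r-y/\beta)-I(r)\}\,\kappa(y_++\beta h_+)\,\kappa(y_-+\beta h_-)\,dy.$$

The integrand vanishes for $|y|<\beta d(z)$. Thus (4) gives

$$|\Psi(r+h)-I(r)|\le Ce^{2\beta(|h_+|+|h_-|)}\psi(z).\tag{5}$$

*Step 2: A covariance identity.* Extend the data to an infinite independent sequence, so that the reference sample always exists. This changes the estimator with probability at most $\Pr(N>n/2)\le4/n$.

The reference families now form a Poisson process $\Pi$ with intensity $\lambda\mu$, independent of the first $n_1$ families. Write

$$g_z=g\big(\Pi(Q_+(z)),\Pi(Q_-(z))\big).$$

By (4), $|\Phi(p)|\le K e^{|p_+|+|p_-|}$ for a constant $K$ depending on $\beta$. Cauchy's estimates give $|\phi_{jk}|\le Ke^{j+k}/(j!k!)$. The absolute values of the terms of $g(a,b)$ therefore sum to at most $K(1+e/\lambda)^{a+b}$. This majorant has all moments under Poisson laws, so we may take expectations term by term. In particular, $Eg_z=\Phi(p(z))$.

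For measurable sets $A$ and $A'$,

$$E\big[(1+t)^{\Pi(A)}(1+t')^{\Pi(A')}\big]=\exp\big\{\lambda[t\mu(A)+t'\mu(A')+tt'\mu(A\cap A')]\big\}.$$

Comparing coefficients gives

$$\frac{E[(\Pi(A))_a(\Pi(A'))_b]}{\lambda^{a+b}}=\sum_{j\le\min(a,b)}\frac{(a)_j(b)_j}{j!}\,\mu(A)^{a-j}\mu(A')^{b-j}\Big(\frac{\mu(A\cap A')}\lambda\Big)^j.$$

Suppose that $z$ and $z'$ satisfy Lemma 1(b), or that $z=z'$, in which case $o_\pm=p_\pm$. The counts in the plus quadrants are then independent of those in the minus quadrants. Writing $\Phi^{(j,k)}$ for partial derivatives, we obtain

$$\mathrm{Cov}(g_z,g_{z'})=\sum_{(j,k)\ne(0,0)}\frac{\Phi^{(j,k)}(p(z))\,\Phi^{(j,k)}(p(z'))}{j!\,k!}\Big(\frac{o_+}\lambda\Big)^j\Big(\frac{o_-}\lambda\Big)^k.\tag{6}$$

Let $\sigma(z)^2=\mathrm{Var}\,g_z$. Whenever $m(z),m(z')\le\ell$,

$$|\mathrm{Cov}(g_z,g_{z'})|\le\min\Big\{1,\frac{4\ell}{|u-u'|}\Big\}\sigma(z)\sigma(z').\tag{7}$$

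For $|u-u'|<4\ell$ this is immediate. Otherwise insert Lemma 1(b) in (6), use $j+k\ge1$, and apply the Cauchy–Schwarz inequality to the sum.

*Step 3: The variance at one point.* Let $\Xi_+$ and $\Xi_-$ be independent standard complex Gaussian variables, so that $E[\Xi^j\bar\Xi^k]=j!\,1\{j=k\}$. Taylor expansion, Parseval's identity on circles, and (6) with $z=z'$ give

$$E(g_z-I(r))^2=E\Big|\Phi\big(p_++\sqrt{p_+/\lambda}\,\Xi_+,\ p_-+\sqrt{p_-/\lambda}\,\Xi_-\big)-I(r)\Big|^2.$$

For a scalar $p>0$, let $x$ be a square root of $p+\sqrt{p/\lambda}\,\Xi$ with nonnegative real part. Then $|x+\sqrt p|\ge\sqrt p$, so $|x-\sqrt p|\le|\Xi|/\sqrt\lambda$. The last bound also holds for $p=0$.

We may therefore apply (5) with $\beta|h_\pm|\le\sqrt L\,|\Xi_\pm|/8$. Since $\sqrt L\,|\Xi|/2\le L/8+|\Xi|^2/2$ and $Ee^{|\Xi|^2/2}=2$,

$$E(g_z-I(r))^2\le Ce^{L/4}\psi(z)^2.$$

Consequently,

$$\sigma(z)\le C\tau^{-1/8}\psi(z),\qquad Eg_z^2\le C\tau^{-1/4}.\tag{8}$$

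*Step 4: Averaging over families.* For a measurable weight $\omega$ with values in $[0,1]$, put $S=\int\omega(z)g_z\,d\mu(z)$. By (5) with $h=0$ and Lemma 2,

$$\Big|ES-\int\omega(z)1\{v-u>\tau\}\,d\mu(z)\Big|\le\frac C{\beta\sqrt\tau}.$$

Split $S=S_1+S_2$ according to whether $m>\sqrt\tau$ or $m\le\sqrt\tau$. By Minkowski's inequality, (8), and Lemma 2,

$$\sqrt{\mathrm{Var}\,S_1}\le\frac{C\tau^{-1/8}}{\beta\tau^{1/4}}\le\frac C{\beta\sqrt\tau}.$$

For $S_2$, use (7) with $\ell=\sqrt\tau$ and bound the minimum by $2\tau^{1/4}|u-u'|^{-1/2}$. Integrating first over $v$ and $v'$ by means of (8) and Lemma 2,

$$\mathrm{Var}\,S_2\le\frac{C\tau^{-1/4}}{\beta^2\tau}\int_0^1\!\!\int_0^1\frac{\tau^{1/4}}{|u-u'|^{1/2}}\,du\,du'\le\frac C{\beta^2\tau}.$$

Now take $\omega(z)=1\{u\le s\}$. Condition on the first $n_1$ families and use (3) and (8). This shows that replacing $1\{R'_{0i}\le n_1s\}$ in (1) by $1\{U_i\le s\}$ costs at most $C\tau^{-1/8}n^{-1/2}$ in mean absolute value.

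Given $\Pi$, the resulting statistic is an average of independent variables with mean $S/s$. By (8), its root mean square distance from $S/s$ is also at most $C\tau^{-1/8}n^{-1/2}$. Truncation cannot increase the error, so

$$E|\tilde M-M|\le\frac C{\beta\sqrt\tau}+\frac{C\tau^{-1/8}}{\sqrt n}+\frac4n\le\frac C{\sqrt{n\tau L}}.$$

The error is also at most one. ∎

## APPENDIX C

*Stratified societies*

For $0<t\le1/2$, define on the unit square

$$f_t(u,v)=\frac1t\exp\Big\{-\frac{\min(u+t,1)-\max(v,t)}t\Big\}1\{v\le u+t\}.$$

Put $b=\min(u+t,1)$. The integrals over $v\in(0,t)$ and $v\in(t,b)$ are $e^{-(b-t)/t}$ and $1-e^{-(b-t)/t}$. Also $f_t(u,v)=f_t(1-v,1-u)$, so both margins are uniform. Condition TP holds for $1\{v\le u+t\}$ and is preserved under multiplication by positive functions of one variable. It therefore holds for $f_t$.

For $(U^*,V^*)\sim f_{1/2}$, let $G(x)=\Pr(V^*-U^*>x)$. Since $f_{1/2}\le2$, the function $G$ is 2-Lipschitz. It vanishes on $[1/2,\infty)$. For $0\le y\le1/2$, the region $\{1/2-y<v-u\le1/2\}$ has area $(y+y^2)/2$, and there $2e^{-2y}\le f_{1/2}\le2$. Hence

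$$ye^{-2y}\le G(1/2-y)\le y+y^2.\tag{9}$$

A *stratified law* with shares $w_1,\dots,w_J$ picks stratum $j$ with probability $w_j$ and sets

$$(Y_0,Y_1)=(j+U^*,\ j+V^*).$$

Unless stated otherwise, $(U^*,V^*)\sim f_{1/2}$. The copula density is block diagonal. If the right side of the inequality in Condition TP is positive, all four points lie in one block. A stratified law thus inherits Condition TP from $(U^*,V^*)$.

In a stratum with share $w$, we have $\Delta=w(V^*-U^*)$. Its contribution to $\Pr(\Delta>\tau)$ is

$$\Gamma(w)=wG(\tau/w).$$

This function vanishes on $[0,2\tau]$. It is 2-Lipschitz, because $0\le\Gamma'(w)\le1+2\tau/w\le2$ for almost every $w>2\tau$.

*Proof of the lower bound in Proposition 1*

We first treat $\tau\le\tau_0$, where $\tau_0\le s/8$ is a small constant depending only on $s$.

*Step 1: Two priors.* Let $\pi_\pm(\xi)=\kappa(\xi)(1\pm\cos3\xi)$. Because $\hat\kappa$ vanishes near $\pm3$, these are symmetric probability densities with the same second moment. Their fourth moments are finite. Set

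$$\epsilon=\min\Big\{\epsilon_0,\frac1{40\sqrt{n\tau L}}\Big\},\qquad k=\Big\lfloor\frac s{8\tau}\Big\rfloor,$$

where $\epsilon_0\le1$ is a small absolute constant. Draw $\xi_1,\dots,\xi_k$ independently from $\pi_+$, or independently from $\pi_-$, and put $w_j=2\tau(1+\epsilon\xi_j)^2$.

The mean $\bar w=Ew_j$ is the same under both priors. It lies in $[2\tau,4\tau]$ if $\epsilon_0$ is small, so $k\bar w\in[s/8,s/2]$. After these $k$ weights, append finitely many fixed weights, each at most $\tau$, with total $1-k\bar w$. The sum $W$ of all the weights satisfies

$$W\ge1/2,\qquad EW=1,\qquad\mathrm{Var}\,W\le C\tau\epsilon^2.$$

Let $P_w\in\mathcal A$ be the stratified law with shares $w_j/W$.

*Step 2: The priors separate the parameter.* Put $H(y)=\Gamma(2\tau(1+y)^2)/(2\tau)$, which does not depend on $\tau$. We have $H=0$ on $[-2,0]$ and $0\le H(y)\le4|y|+2y^2$. By (9), $H(y)/y\to1$ as $y\downarrow0$. Dominated convergence gives

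$$\lim_{\epsilon\downarrow0}\frac{E_+H(\epsilon\xi)-E_-H(\epsilon\xi)}\epsilon=\int|\xi|\kappa(\xi)\cos3\xi\,d\xi=-\frac1\pi\int_2^4\frac{\hat\kappa(3-x)}{x^2}\,dx<0.$$

The second equality uses $|\xi|=\pi^{-1}\int_{\mathbb R}(1-\cos x\xi)x^{-2}dx$. If $\epsilon_0$ is small, the numbers $a_\pm=kE_\pm\Gamma(w_1)/s$ therefore satisfy

$$|a_+-a_-|\ge c_1\epsilon$$

for an absolute constant $c_1>0$.

The appended strata have shares at most $2\tau$ and contribute nothing to $M$. If $|W-1|\le s/4$, the first $k$ strata lie in $\{U\le s\}$. In that case $sM=\sum_{j\le k}\Gamma(w_j/W)$, which is within $2|W-1|$ of $\sum_{j\le k}\Gamma(w_j)$. The last sum has mean $sa_\pm$ and variance at most $4\,\mathrm{Var}\,W$. For small $\tau_0$, Chebyshev's inequality gives

$$\Pr\nolimits_\pm\big(|M-a_\pm|\le c_1\epsilon/4\big)\ge0.95.\tag{10}$$

*Step 3: The data do not separate the priors.* Given $w$, observe a $\text{Poisson}(50nW)$ number of independent draws from $P_w$. The stratum counts are independent $\text{Poisson}(50nw_j)$ variables. Given these counts, the law of the sample does not depend on $w$. It thus suffices to compare the laws of the first $k$ counts.

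For any real sequence $(t_j)$ with $|t_j|\le1$, the function

$$\Lambda(\zeta)=e^{-\zeta^2}\sum_{j\ge0}t_j\zeta^{2j}/j!$$

is entire and satisfies $|\Lambda(\zeta)|\le e^{2(\mathrm{Im}\,\zeta)^2}$. Put $x_0=10\sqrt{n\tau}$ and $b=x_0\epsilon$. Then $50nw_1=(x_0+b\xi_1)^2$ and $b^2\le1/(16L)$. If $N_1$ is the first count,

$$E_+t_{N_1}-E_-t_{N_1}=2\,\mathrm{Re}\int_{\mathbb R}\Lambda(x_0+b\xi)\,\kappa(\xi)\,e^{3i\xi}\,d\xi.$$

By (4), the contour can be moved to $\mathrm{Im}\,\xi=y>0$. The integral is then at most $C\exp(2b^2y^2+2y-3y)$ in modulus. Taking $y=1/(4b^2)$ gives

$$|E_+t_{N_1}-E_-t_{N_1}|\le Ce^{-1/(8b^2)}\le C\tau^2.$$

The counts are independent under each prior. The total variation distance between the two laws of the sample is therefore at most $Ck\tau^2\le C\tau$. This is below $0.1$ for small $\tau_0$.

*Step 4: Reduction to testing.* Let $T$ be an estimator with worst-case risk $\rho$. Since $50nW\ge25n$, Chebyshev's inequality shows that at least $n$ draws are observed with probability at least $0.95$. Apply $T$ to the first $n$ draws, and choose the sign whose $a_\pm$ is nearer to the result.

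By (10) and Markov's inequality, each error probability of this test is at most $0.1+4\rho/(c_1\epsilon)$. By Step 3, the two error probabilities sum to at least $0.9$. Hence $\rho\ge c\epsilon$, as required.

*Step 5: Thresholds in $[\tau_0,1/2]$.* We use the two-point bound. If the parameter equals $a$ and $a'$ under two laws of the sample at total variation distance $\delta$, every estimator has risk at least

$$|a-a'|(1-\delta)/2\tag{11}$$

under one of them.

The copula densities $1+\alpha(1-2u)(1-2v)$ satisfy Condition TP for $0\le\alpha\le1$. On this family $sM$ is affine in $\alpha$, with slope $-J(s)$, where

$$J(s)=\int_0^s(1-2u)(u+\tau)(1-u-\tau)^+du.$$

The function $J$ increases on $[0,1/2]$ and is nonincreasing afterward. Also $J(1)=\tau(1-\tau)^2(2+\tau)/6>0$. By continuity in $\tau$, we have $J(s)\ge c$ for $\tau\in[\tau_0,1/2]$.

The sample laws at $\alpha=n^{-1/2}$ and $\alpha=0$ have chi-square divergence at most $e^{1/9}-1$, so $\delta<1/2$. Now (11) gives the lower bound $cn^{-1/2}$, which is the required order in this range. ∎

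## APPENDIX D

*Proof of Proposition 2(ii)*

The upper bound follows from part (i). Put $\eta=\min\{1,(n\tau)^{-1/2}\}$, and suppose that the worst-case risk of $\hat M$ is $o(\eta)$ along some sequence of pairs $(n,\tau)$. Proposition 1 forces $\tau\to0$. Pass to a subsequence on which $n\tau\to a\in[0,\infty]$.

Consider a stratified law whose first $k=\lfloor s/(8\tau)\rfloor$ strata have a common share $w$ and whose other strata have shares at most $\tau$.

If $a=0$, take $w=4\tau$. Then $M\ge G(1/4)/4>0$. A family's two sample ranks differ only if another sampled family lies in its stratum. Hence $E\hat M\le4n\tau/s\to0$, a contradiction.

If $a>0$, then $n\to\infty$. Take $w=2\tau$, so that $M=0$. Let $A$ be the set of points in the first $k$ strata with $v-u>\tau(1-\eta/2)$. By (9), $\mu(A)\ge c\eta$. On $A$, we have $u\le s/2$ and $\tau/2\le p_+\le m\le2\tau$.

For $D=R_{1i}-R_{0i}$, the probability $\Pr(D>n\tau\mid Z_i=z)$ is eventually bounded away from zero, uniformly on $A$:

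- If $a=\infty$, then $D$ has mean at least $n\tau-\sqrt{n\tau}$ and variance of order $n\tau$. Its summands are bounded, so the Berry–Esseen theorem applies.
- If $a<\infty$, consider the event that exactly $\lfloor a\rfloor+1$ other families lie in $Q_+(z)$ and none lies in $Q_-(z)$. Its multinomial probability is bounded away from zero.

Also $\Pr(R_{0i}>ns\mid Z_i=z)\to0$ uniformly on $A$. Hence $\liminf E\hat M/\eta>0$, again a contradiction. ∎

*Proof of Proposition 3*

For the upper bound, multiply the $i$th term of (1) by $1\{X_i=x\}$. Step 4 of Appendix B applies with $\omega(z)=1\{u\le s\}\Pr(X=x\mid Z=z)$. It shows that $\Pr(\Delta>\tau,X=x\mid U\le s)$ is estimated at the stated rate.

By (3), the sample analog of $\Pr(X=x\mid U\le s)$ has mean absolute error at most $Cn^{-1/2}$. Truncate it below at $1/20$, form the two ratios, and subtract.

For the lower bound with small $\tau$, use the laws $P_w$ of Appendix C. Let $X$ be an independent fair coin in the first $k$ strata and zero elsewhere. The stratum counts remain sufficient, so Step 3 is unchanged. When $|W-1|\le s/4$, the gap equals

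$$\frac M2\Big(\frac1q-\frac1{1-q}\Big),\qquad q=\Pr(X=1\mid U\le s)=\frac{\sum_{j\le k}w_j}{2sW}.$$

Here $q$ is within $C|W-1|$ of $\bar q=k\bar w/(2s)\in[1/16,1/4]$. At $q=\bar q$, the factor multiplying $M$ lies in $[4/3,8]$.

For small $\tau_0$, Chebyshev's inequality therefore gives the following with prior probability at least $0.95$: the law belongs to the stated class, and the gap is within $c_1\epsilon/4$ of that factor times $a_\pm$. Step 4 uses the risk bound only on this event, so it applies as before.

For $\tau\in[\tau_0,1/2]$, take independent uniform incomes, so that $1/8\le M\le1-\tau_0$. Let $\Pr(X=1\mid Z)=1/2+\alpha1\{\Delta>\tau\}$. The gap is zero at $\alpha=0$ and at least $4\alpha M(1-M)$ at $\alpha=1/(10\sqrt n)$. The chi-square divergence between the two sample laws is at most $e^{1/25}-1$. Now apply (11). ∎

*Proof of Proposition 4*

(i) Under $f_t$, we have $\Pr(V^*>u\mid U^*=u)=1-1/e$ for $t\le u\le1-t$. Hence $\Pr(V^*>U^*)$ is within $2t$ of $1-1/e$. Under the transposed density, it is within $2t$ of $1/e$.

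Take $k$ strata of equal share, all using $f_t$ or all using its transpose. Draw $A_j$ and $B_j$ independently and uniformly from $[0,1/2]$. For $0<\delta<1/2$, give stratum $j$ the incomes

$$(j+A_j+\delta U^*,\ j+B_j+\delta V^*).$$

Every realization of $(A_j,B_j)_{j\le k}$ gives a law in $\mathcal A$. The value $M(0,s)$ does not depend on the realization, and it is within $1/(ks)$ of $\Pr(V^*>U^*)$.

With probability at least $1-n^2/k$, the sampled families lie in distinct strata. Conditional on such strata, and after averaging over the $A_j$ and $B_j$, the observations are independent. Each is within $4\delta$ in total variation of the uniform law on $(j,j)+[0,1/2]^2$, whichever copula is used.

The two mixture laws of the sample are thus within $n^2/k+8n\delta$ of each other. Apply (11) to them, and let $k\to\infty$, $\delta\to0$, and $t\to0$.

(ii) Choose $q\in(0,s)$ and $t<1/2$ with $\tau^*:=(1-q)t>\tau$. Let $h(v)=\min\{v,1-v,t\}$. The maps

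$$a(v)=v-(1-q)h(v),\qquad b(v)=v+qh(v)$$

are increasing bijections of $[0,1]$. Let $U^*$ be uniform. Using an independent coin, set $V^*=a^{-1}(U^*)$ with probability $q$ and $V^*=b^{-1}(U^*)$ otherwise.

Since $qa(v)+(1-q)b(v)=v$, the variable $V^*$ is uniform. The pair is stochastically monotone. Moreover, $V^*-U^*\le\tau^*$, with equality on the first branch when $qt\le U^*\le qt+1-2t$. Hence

$$\alpha:=\Pr(V^*-U^*=\tau^*,\ U^*\le s)>0.$$

Use this pair in a bottom stratum of share $w$, and use $V^*=U^*$ in a top stratum of share $1-w$. The resulting law is stochastically monotone. It has $M=0$ when $w<\tau/\tau^*$, and $M\ge w\alpha\ge\tau\alpha$ when $w>\tau/\tau^*$.

The sample laws for shares $w$ and $w'$ are within $n|w-w'|$ in total variation. Let $w$ and $w'$ approach $\tau/\tau^*$ from opposite sides. Then (11) bounds the minimax risk below by $\tau\alpha/2$ for every $n$. ∎

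*Extension to analytic densities*

Add independent $N(0,\varsigma^2)$ noise to both incomes in the examples used for Propositions 1, 2, and 4. The joint density becomes positive and real analytic.

Total positivity is preserved by the composition formula: the integral composition of two kernels that are totally positive of order two has the same property (Karlin (1968)). Stochastic monotonicity is also preserved, because $Y_0$ is stochastically increasing in its noisy version.

As $\varsigma\to0$, the population ranks converge almost surely. In none of the examples does $\Delta$ have an atom at $\tau$, so $M$ converges.

The affiliated examples have densities, so their noisy versions converge in total variation. For fixed $n$, the risk of every $[0,1]$-valued estimator then converges, and the lower bounds carry over. In Proposition 4(ii), adding noise cannot increase the distance between the two sample laws, so (11) applies directly. ∎

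## REFERENCES

Bhattacharya, D. and B. Mazumder (2011), "A nonparametric analysis of black–white differences in intergenerational income mobility in the United States." *Quantitative Economics*, 2, 335–379.

Cai, T. T. and M. G. Low (2011), "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional." *Annals of Statistics*, 39, 1012–1041.

Chetverikov, D. and D. Wilhelm (2023), "Inference for rank-rank regressions." arXiv:2310.15512.

Hütter, J.-C., C. Mao, P. Rigollet, and E. Robeva (2020), "Optimal rates for estimation of two-dimensional totally positive distributions." arXiv:2006.07727.

Jiao, J., Y. Han, and T. Weissman (2018), "Minimax estimation of the $L_1$ distance." *IEEE Transactions on Information Theory*, 64, 6672–6706.

Karlin, S. (1968), *Total Positivity*. Stanford University Press.

Lai, T.-C., J.-H. Shih, and Y.-H. Chen (2025), "Nonparametric and semiparametric estimation of upward rank mobility curves." arXiv:2509.23174.

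Lee, S., O. Linton, and Y.-J. Whang (2009), "Testing for stochastic monotonicity." *Econometrica*, 77, 585–602.

Lehmann, E. L. (1966), "Some concepts of dependence." *Annals of Mathematical Statistics*, 37, 1137–1153.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999), "On estimation of the $L_r$ norm of a regression function." *Probability Theory and Related Fields*, 113, 221–253.

Milgrom, P. and R. Weber (1982), "A theory of auctions and competitive bidding." *Econometrica*, 50, 1089–1122.

Polyanskiy, Y. and Y. Wu (2019), "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens." arXiv:1902.05616.

Radulović, D., M. Wegkamp, and Y. Zhao (2017), "Weak convergence of empirical copula processes indexed by functions." *Bernoulli*, 23, 3346–3384.

Segers, J. (2012), "Asymptotics of empirical copula processes under non-restrictive smoothness assumptions." *Bernoulli*, 18, 764–782.

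Valiant, G. and P. Valiant (2011), "The power of linear estimators." *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science*, 403–412.

Wu, Y. and P. Yang (2016), "Minimax rates of entropy estimation on large alphabets via best polynomial approximation." *IEEE Transactions on Information Theory*, 62, 3702–3720.
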